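# A short proof of existence and uniqueness of the multivariate log-concave maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

For an independent sample of size $n>d$ from a Lebesgue density on $\mathbb R^d$, there is with probability one exactly one log-concave density of maximum likelihood. This is the main theorem of Cule (2009). We give a short proof that uses no theorem of convex analysis. Shrinking the convex hull of the data by the fixed factor $1/(n+1)$ shows that the likelihood of a log-concave density, multiplied by its value at any point, is bounded by a constant depending only on the data. Existence then follows from Fatou's lemma, with no reduction to a finite-dimensional problem. Letting the shrinking factor tend to zero turns the usual almost everywhere uniqueness into uniqueness at every point, and shows that the logarithm of the estimator is a tent function. No semicontinuity is assumed, and the argument extends to positive weights.

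## 1 Introduction

### 1.1 Motivation

Given observations $X_1,\dots,X_n$ in $\mathbb R^d$, we seek a log-concave density that maximizes the likelihood

$$L(f)=\prod_{i=1}^n f(X_i).$$

Cule (2009, Theorem 2.10) and Cule, Samworth and Stewart (2010) showed that this problem almost surely has a unique solution when the observations are an independent sample from a Lebesgue density and $n>d$. Both the computation of the estimator and its statistical theory rest on this fact.

The obstacle to existence is that a density might grow very large at one observation and very small at another while its likelihood stays high. We exclude this by treating the high point as one more observation. The product $f(x)L(f)$ is itself a likelihood, for $n+1$ points, and it has a simple upper bound that does not depend on $x$. A positive lower bound on $L(f)$ therefore gives an upper bound on $f$.

### 1.2 Existing proofs

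The univariate problem was treated by Walther (2002), Pal, Woodroofe and Meyer (2007) and Dümbgen and Rufibach (2009).

For general $d$, Cule (2009) and Cule et al. (2010) add a Lagrangian term to the log-likelihood and reduce the problem to a finite-dimensional family of tent functions. The reduction uses Carathéodory's theorem and results on the continuity and closure of concave functions. An asymptotic estimate then confines the parameters to a compact set, on which the objective function is continuous. Koenker and Mizera (2010, Theorems 2.1 and 4.1) and Seregin and Wellner (2010) also use finite-dimensional reductions, for wider families of shape constraints. Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.2) replace the empirical distribution by any distribution that has a finite first moment and is not concentrated on a hyperplane. Their proof, for upper semicontinuous densities, rests on a volume bound for level sets and a selection lemma for sequences of concave functions.

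We take several ideas from this literature. Shrinking the convex hull towards a high point appears in step (5) of Cule's proof, with a factor that depends on the density. Tent functions, and the use of a geometric mean to prove uniqueness, are also taken from there. Lemma 2.1 below is related to the bound of Schuhmacher, Hüsler and Dümbgen (2011, Lemma 3.1) on the product of the values of a log-concave density at the vertices of a simplex. Diakonikolas, Sidiropoulos and Stewart (2018, Lemma 3.3) single out the smallest factor of the likelihood and compare with the uniform density, as we do. They take the existence of the estimator as given, and use a level set bound to control the ratio of its values at the observations.

Our contribution is to fix the shrinking factor so that the required bound comes out directly, and to obtain the estimator as a pointwise lower limit. The same shrinking inequality then replaces the continuity and closure arguments.

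### 1.3 Outline

Section 2.1 fixes notation and Section 2.2 gives the bound. The theorem is proved in Section 2.3, where it is also extended to weighted data. Section 3 summarizes what has been removed from the earlier proofs. None of the results cited above is used.

## 2 Log-concave density estimation

### 2.1 Basic definitions

We call $f:\mathbb R^d\to[0,\infty)$ log-concave if

$$f\big((1-t)x+tz\big)\ \ge\ f(x)^{1-t}f(z)^t\qquad\text{for all }x,z\in\mathbb R^d,\ t\in(0,1).\tag{2.1}$$

The sets $\{f\ge c\}$ are then convex, so $f$ is Lebesgue measurable. We write $\mathscr F$ for the class of log-concave functions with $\int f=1$, and $\mathscr G$ for the class of those with $\int f\le1$. Functions that differ on a null set are not identified.

Let $C$ be the convex hull of $X_1,\dots,X_n$, let $V$ be its volume, and put $m(f)=\min_i f(X_i)$.

### 2.2 A bound on the likelihood

If $f$ is log-concave, the convex set $\{f\ge m(f)\}$ contains every $X_i$ and hence contains $C$. So for any $x\in\mathbb R^d$ and $t\in(0,1)$, inequality (2.1) gives

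$$f\ \ge\ f(x)^{1-t}\,m(f)^t\quad\text{on }(1-t)x+tC,\ \text{ a set of volume }t^dV.\tag{2.2}$$

**Lemma 2.1.** *If $V>0$, then for all $f\in\mathscr G$ and $x\in\mathbb R^d$,*

$$f(x)\,L(f)\ \le\ K:=\left(\frac{(n+1)^d}{V}\right)^{n+1}.$$

*Proof.* Let $z$ be one of the points $x,X_1,\dots,X_n$ at which $f$ is largest. One of the $n+1$ factors of $f(x)L(f)$ equals $m(f)$ and the others are at most $f(z)$, so $f(x)L(f)\le f(z)^n m(f)$. Applying (2.2) at $z$ with $t=1/(n+1)$ gives

$$1\ \ge\ \int f\ \ge\ \frac{V}{(n+1)^d}\,\big(f(z)^n\,m(f)\big)^{1/(n+1)},$$

that is, $f(z)^nm(f)\le K$. □

### 2.3 Existence and uniqueness of the estimator

#### 2.3.1 Main theorem and proof

**Theorem 2.2.** *Let $n>d$, and let $X_1,\dots,X_n$ be independent with a common Lebesgue density on $\mathbb R^d$. With probability one, exactly one function $\widehat f_n\in\mathscr F$ maximizes $\frac1n\sum_{i=1}^n\log f(X_i)$ over $\mathscr F$. It is positive on $C$ and zero elsewhere, and its logarithm is a tent function: the least concave function $h:\mathbb R^d\to[-\infty,\infty)$ with $h(X_i)\ge\log\widehat f_n(X_i)$ for all $i$.*

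*These conclusions hold for any fixed points $X_1,\dots,X_n$ with $V>0$.*

*Proof.* For $1\le j\le d$, the affine hull of $X_1,\dots,X_j$ is a null set, so $X_{j+1}$ almost surely lies outside it. Hence $V>0$ almost surely, and this is all we use about the data.

Put $s=\sup_{f\in\mathscr G}L(f)$, and call $f\in\mathscr G$ *optimal* if $L(f)=s$. The uniform density on $C$ shows that $s\ge V^{-n}$.

**(1) Existence.** Choose $f_k\in\mathscr G$ with $L(f_k)\ge V^{-n}$ and $L(f_k)\to s$. By Lemma 2.1, $f_k\le KV^n$ everywhere. After passing to a subsequence, we may therefore assume that $f_k(X_i)$ converges for each $i$. Define, pointwise,

$$f=\liminf_{k\to\infty}f_k.$$

This function is bounded. It satisfies (2.1), since $\liminf a_kb_k\ge\liminf a_k\cdot\liminf b_k$ for bounded nonnegative sequences. Fatou's lemma gives $\int f\le1$, and convergence at the observations gives $L(f)=s$. Thus $s$ is finite and $f$ is optimal.

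Every optimal $f$ is a density. Indeed, $a=\int f\ge m(f)V>0$, and $f/a\in\mathscr G$ has likelihood $s/a^n$, which forces $a=1$. The optimal functions are therefore exactly the maximizers of the likelihood over $\mathscr F$.

**(2) Uniqueness almost everywhere.** Let $f$ and $g$ be optimal. The function $\sqrt{fg}$ is log-concave, is at most $(f+g)/2$, and has likelihood $s$. So it is optimal, and hence a density. It follows that

$$\int\big(\sqrt f-\sqrt g\big)^2=2-2\int\sqrt{fg}=0,$$

so $f=g$ almost everywhere.

**(3) Uniqueness everywhere, and the tent form.** Again let $f$ and $g$ be optimal, and let $\Delta=\{\lambda\in[0,1]^n:\sum_i\lambda_i=1\}$. Put $\bar g=0$ outside $C$, and

$$\bar g(x)=\max\Big\{\prod_{i=1}^n g(X_i)^{\lambda_i}\ :\ \lambda\in\Delta,\ \sum_{i=1}^n\lambda_iX_i=x\Big\}\qquad\text{for }x\in C.\tag{2.3}$$

Repeated use of (2.1) gives $\bar g\le g$, and taking $\lambda$ to be a coordinate vector gives equality at each $X_i$. Also $\bar g$ is log-concave: if $\lambda$ and $\lambda'$ attain the maximum at $x$ and $z$, then $(1-t)\lambda+t\lambda'$ is admissible at $(1-t)x+tz$. Hence $\bar g$ is optimal, and $f=\bar g$ almost everywhere by (2).

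Suppose that $f(x)>c>\bar g(x)$ for some point $x$ and some number $c$, necessarily positive. The set $\{\bar g\ge c\}$ does not contain $x$. It is compact, being the image of the compact set $\{\lambda\in\Delta:\prod_i g(X_i)^{\lambda_i}\ge c\}$ under $\lambda\mapsto\sum_i\lambda_iX_i$. So it is disjoint from $(1-t)x+tC$ for all small $t>0$. Since $m(f)>0$, we also have $f(x)^{1-t}m(f)^t>c$ for all small $t>0$. By (2.2), $f>c>\bar g$ on a set of positive volume, which is a contradiction.

Thus $f\le\bar g\le g$ everywhere. Exchanging $f$ and $g$ gives $f=g=\bar g$, so the optimal function is unique. By (2.3) it is positive exactly on $C$, and its logarithm lies below every concave $h$ with $h(X_i)\ge\log g(X_i)$ for all $i$. □

If the observations lie in an affine subspace and densities are taken with respect to Lebesgue measure on that subspace, the theorem applies after choosing coordinates there.

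#### 2.3.2 Extension to weighted observations

Binned data and mixture fitting lead to the criterion $\sum_iw_i\log f(X_i)$ with all $w_i>0$ (Cule, 2009, Section 2.4.2). The conclusions of Theorem 2.2 hold for this criterion too, provided that $V>0$.

To see this, multiply the weights by a constant so that each is at least 1, which does not change the maximizers. Put $N=\sum_iw_i$ and redefine $L(f)=\prod_if(X_i)^{w_i}$. With $z$ as in the proof of Lemma 2.1, we have $f(x)L(f)\le f(z)^Nm(f)$. Taking $t=1/(N+1)$ gives the lemma with $N$ in place of $n$. In step (1), the quantities $V^{\pm n}$ and $a^n$ become $V^{\pm N}$ and $a^N$. Steps (2) and (3) are unchanged.

## 3 Conclusion

We have derived the existence, pointwise uniqueness and tent form of the estimator, for data whose convex hull has positive volume, from the single geometric inequality (2.2). Existence and almost everywhere uniqueness need only Lemma 2.1 and steps (1) and (2), whose analytic tools are Fatou's lemma and the Bolzano–Weierstrass theorem in $\mathbb R^n$.

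Compared with Cule (2009) and Cule et al. (2010), the proof needs no Lagrangian, no parametrized objective function whose continuity must be checked, no asymptotic estimate, and none of the cited results from convex analysis. Compared with Dümbgen et al. (2011), whose theorem covers more general distributions, it needs neither the level set bound nor the selection lemma. The maximizing sequence has to converge only at the $n$ observations, because a lower limit preserves both log-concavity and the constraint $\int f\le1$.
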